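# Inapproximability of Stochastic Inventory Control Models with Lost Sales and Time-Varying Penalties

Claude

*Autonomous unpublished manuscript*

For the single-item lost-sales model with a deterministic lead time and independent demands, the dual-balancing policy costs at most twice the optimum, provided that the lost-sales penalty never increases over time. We ask whether another efficient policy can dispense with this proviso.

The answer is negative when the lead time is part of the input. Unless P = NP, no polynomial-time policy has a worst-case guarantee of $2^{N^{1-\eta}}$, where $N$ is the input length and $\eta>0$ is any constant. In the hard instances, the demands are independent and take at most two values, the penalty alternates between two levels, and the holding cost is constant apart from a large charge in the last period. The instances use exponentially large costs and exponentially small probabilities, written in binary.

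Large rises of the penalty are necessary for such a bound. If the penalty rises by a factor of at most $\nu$ within any lead time, a weighted dual-balancing policy has a guarantee of $1+\nu$, while the lower bound excludes $2^{(\log\nu)^{1-\eta}}$. If the holding cost is the same in all $T$ periods, a guarantee of $T$ is easy and $2^{(\log T)^{1-\eta}}$ is NP-hard. The lower bounds are proved by forcing the outstanding orders to evaluate a monotone circuit.

*Key words:* inventory; lost sales; dual-balancing; hardness of approximation

*MSC2000 subject classification:* Primary: 90B05; Secondary: 68Q17, 68W25

## 1. Introduction

We study the single-item, periodic-review inventory problem with lost sales and a positive lead time, when the penalty for a lost sale changes from period to period. Such changes are common, since the penalty reflects the selling price and the class of customer being served. Levi, Janakiraman and Nagarajan [14] proved that, for independent demands, the *dual-balancing policy* has a worst-case performance guarantee of 2. Their theorem allows arbitrary holding costs, but it requires non-increasing penalties. This requirement enters at a single step, in which sales lost by their policy are charged to sales that the optimal policy lost earlier. We ask whether it is a limitation of that argument, of that policy, or of every efficient policy.

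Models with backlogged demand suggest that the requirement should be harmless. There the dual-balancing policy of Levi, Pál, Roundy and Shmoys [15] tolerates arbitrary time-dependent penalties. Moreover, with independent demands given as explicit tables, a one-dimensional dynamic program finds an optimal policy in polynomial time for every lead time.

With lost sales, the optimal order depends on all the outstanding orders. Its structure was studied by Karlin and Scarf [12], Morton [16] and Zipkin [18]. Performance guarantees obtained after [14] mostly concern stationary models. Base-stock policies are asymptotically optimal for large penalties [10], and constant orders are asymptotically optimal for long lead times [5, 17]. Hu [9] recently proved a tight guarantee of $\sqrt2$ for base-stock policies under continuous review and Poisson demand. Chen, Dawande and Janakiraman [3] gave a pseudo-polynomial additive approximation scheme for a fixed lead time.

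Less is known about lower bounds. Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [7] showed that exact optimization is #P-hard when demand values are written in binary, but the model they study has a fully polynomial-time approximation scheme. Inapproximability is known for other kinds of inventory problems, with nonlinear data given by an oracle [8] or with adversarial lead times [6]. We know of no earlier inapproximability result for the lost-sales model with linear costs and independent demands.

Our main result, Theorem 5.1, is that the monotonicity of the penalty cannot be dropped by any efficient policy. For every fixed $\eta>0$, it is NP-hard to achieve a guarantee of $2^{N^{1-\eta}}$ on inputs of length $N$, with the lead time part of the input. Even the first order is hard to choose. The demands in the hard instances are independent and polynomially bounded. The same instances have a 2-approximation once their penalties are sorted in decreasing order, and they are exactly solvable if demand is backlogged.

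The hard instances have two extreme cost parameters, an exponentially large rise in the penalty and an exponentially large holding cost in the last period. Both are needed for an exponential lower bound. If the penalty rises by a factor of at most $\nu$ within a lead time, then weighted balancing has a guarantee of $1+\nu$ (Theorem 3.1). If the holding cost is constant over the $T$ periods, then a newsvendor rule has a guarantee of $T$, although $2^{(\log T)^{1-\eta}}$ is still NP-hard (Theorem 6.1).

The source of the hardness is that a stock-out erases uncertainty about the inventory level. It can therefore pay to run out on purpose in a cheap period, before an expensive one. An expensive period forces the supply to exceed several possible sales levels, which computes a maximum. A cheap period lets the supply cut the sales off, which computes a minimum. We keep many numbers apart by storing them in events of very different probabilities, and in this way we simulate any monotone circuit.

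Several ingredients are borrowed. The proof of Theorem 3.1 is that of [14] with a weight inserted, and unequal weights have been used in balancing before, for example in [2]. Monotone circuits are an established source of inapproximability [1, 4]. Reading an optimum from the dominant term of a probability is a standard device in approximate counting [11].

Section 2 defines the model, and Section 3 analyzes weighted balancing. Section 4 presents the circuit simulation, from which Section 5 derives the main result. Section 6 treats constant holding costs. It also gives a counterexample to the extension to stochastic lead times stated in [14].

## 2. The Lost-Sales Model

There are $T$ periods and a deterministic lead time $L\ge1$. The demands $D_1,\dots,D_T$ are independent and take values in $\{0,\dots,M\}$. We write $D_{[t,u]}=D_t+\dots+D_u$. Period $t$ has a holding cost $h_t\ge0$ and a lost-sales penalty $p_t>0$, and ordering is free.

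It is convenient to index orders by the period in which they *arrive*. Let $X_t$ be the cumulative supply received by period $t$, including the initial stock. The values $X_1\le\dots\le X_L$ are given. For $t>L$, the order $Q_t=X_t-X_{t-1}\ge0$ is placed in period $t-L$. It may therefore depend only on $\mathcal F_t=(D_1,\dots,D_{t-L-1})$.

As in [14], demand must be served whenever stock is available. The cumulative sales $S_t$ and the lost sales $\ell_t$ satisfy $S_0=0$ and

$$S_t=\min\{S_{t-1}+D_t,\;X_t\},\qquad \ell_t=(S_{t-1}+D_t-X_t)^+. \tag{1}$$

The stock at the end of period $t$ is $X_t-S_t$, and a policy $P$ has cost

$$\mathcal C(P)=\sum_{t=1}^T\big(h_t(X_t-S_t)+p_t\ell_t\big).$$

Let $OPT$ be the infimum of $E[\mathcal C(P)]$. A policy has *guarantee* $\gamma$ if $E[\mathcal C(P)]\le\gamma\cdot OPT$. We measure the growth of the penalty by

$$\nu=\max\{p_t/p_r:\ r\le t\le r+L\}.$$

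Thus $\nu=1$ exactly when the penalties are non-increasing.

An instance lists the costs and the full probability table of each demand, as rational numbers in binary. Its length is $N$, so $T$, $L$ and $M$ are at most $N$. A *polynomial-time policy* is an algorithm that computes each order from the instance and the past demands in time polynomial in $N$. Logarithms are to base 2.

## 3. Weighted Dual-Balancing Policy

### 3.1 The Policy

We use the marginal cost accounting of [14, 15], in which units are sold in order of arrival. By (1), for $u\ge t$ and $x\le X_t$,

$$(x-S_u)^+=(x-S_{t-1}-D_{[t,u]})^+. \tag{2}$$

For $t>L$, the holding cost incurred by the order $Q_t$ and the lost-sales cost of period $t$ are therefore

$$H_t=\sum_{u=t}^T h_u\min\{Q_t,\,(X_t-S_{t-1}-D_{[t,u]})^+\},\qquad \Pi_t=p_t\ell_t .$$

Neither depends on later orders. We have $\mathcal C(P)=\mathcal C_0+\sum_{t>L}(H_t^P+\Pi_t^P)$, where $\mathcal C_0\ge0$ is the same for all policies.

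The weighted dual-balancing policy $B$ chooses the smallest $Q_t$ for which

$$\nu\,E[H_t\mid\mathcal F_t]=E[\Pi_t\mid\mathcal F_t].$$

Such an order exists because both sides are continuous, the left side vanishes at $Q_t=0$, and the right side vanishes at $Q_t=M$. Let $Z_t$ denote the common value.

The policy runs in polynomial time. Given $\mathcal F_t$, the variable $S_{t-1}$ takes polynomially many values, each an integer plus one of $0,X_1,\dots,X_{t-1}$. Its distribution can be computed from (1). The balance equation is then piecewise linear with polynomially many pieces. On the relevant piece, it gives $X_t$ as an affine function of the earlier supplies with coefficients of polynomial length. Hence the length of the numbers grows by only a polynomial amount per period.

### 3.2 Analysis

Fix a deterministic policy $O$, and let

$$G_r=S_r^O-S_r^B=\sum_{j\le r}(\ell_j^B-\ell_j^O).$$

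For $t>L$, let $\mathcal A_t$ be the event that $G_r<X_t^O-X_t^B$ for all $r\in[t-L-1,t-1]$. In the terminology of [14], the truncated inventory position of $B$ stays below that of $O$ throughout the lead time. Sums over $t$ in this subsection run over $t>L$. The first two lemmas hold on every sample path.

**LEMMA 3.1** $\ \sum_t \mathbb 1(\mathcal A_t)H_t^B\le\sum_t H_t^O$.

PROOF. Fix a period $u$, and let $t\le u$ be the last index for which $\mathcal A_t$ occurs, if there is one. At the end of period $u$, the orders counted on the left contribute at most $(X_t^B-S_u^B)^+-(X_L-S_u^B)^+$ units of stock.

On $\mathcal A_t$ we have $X_t^B-S_{t-1}^B<X_t^O-S_{t-1}^O$. By (2), the first term is thus at most $(X_t^O-S_u^O)^+\le X_u^O-S_u^O$. Also by (2), the second term is the same for both policies. Multiplying by $h_u$ and summing over $u$ gives the claim. □

**LEMMA 3.2** $\ \sum_t \mathbb 1(\mathcal A_t^c)\Pi_t^B\le\nu\sum_t\Pi_t^O$.

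PROOF. Call $t$ *charged* if $\mathcal A_t$ fails and $\ell_t^B>0$. In that case $S_t^B=X_t^B$, so $G_t\le X_t^O-X_t^B\le G_r$ for some $r\in[t-L-1,t-1]$.

Take the largest $r<t$ with $G_r\ge G_t$. Then $r\ge t-L-1$, and $r\ge L$ because $G_0=\dots=G_L=0$. Moreover, $G_j\le G_r$ for all $j\in(r,t]$. So on every initial segment of $(r,t]$, policy $B$ loses no more units than $O$.

On $(r,t]$ the numbers $\hat p_j=\max_{j\le i\le t}p_i$ are non-increasing and satisfy $p_j\le\hat p_j\le\nu p_j$. Summation by parts gives

$$\sum_{j\in(r,t]}p_j\ell_j^B\le\sum_{j\in(r,t]}\hat p_j\ell_j^B\le\sum_{j\in(r,t]}\hat p_j\ell_j^O\le\nu\sum_{j\in(r,t]}p_j\ell_j^O .$$

Apply this to the last charged period, then to the last charged period not exceeding $r$, and so on. The resulting intervals are disjoint and cover all charged periods. □

**LEMMA 3.3** $\ E[\nu\mathbb 1(\mathcal A_t)H_t^B+\mathbb 1(\mathcal A_t^c)\Pi_t^B\mid\mathcal F_t]\ge Z_t$.

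PROOF. Condition on $\mathcal F_t$. This fixes $G_{t-L-1}$ and the supplies of both policies up to period $t$. If $G_{t-L-1}\ge X_t^O-X_t^B$, the claim holds with equality.

Otherwise, split $\mathcal A_t^c$ according to the first $r\in[t-L,t-1]$ with $G_r\ge X_t^O-X_t^B$. On the part belonging to $r$ we have $G_r>G_{r-1}$. So $B$ loses a sale in period $r$, and $S_r^B$ takes its largest possible value $X_r^B$.

This part is independent of the demands after period $r$. For fixed values of those demands, $H_t^B$ is non-increasing and $\Pi_t^B$ is non-decreasing in $S_r^B$. Conditioning on the part therefore cannot raise the mean of $H_t^B$ or lower the mean of $\Pi_t^B$. Summing over $r$ gives

$$E[\mathbb 1(\mathcal A_t)H_t^B]\ge Pr(\mathcal A_t)E[H_t^B],\qquad E[\mathbb 1(\mathcal A_t^c)\Pi_t^B]\ge Pr(\mathcal A_t^c)E[\Pi_t^B].$$

The claim follows from the balance equation. □

By the three lemmas, $\sum_tE[Z_t]\le\nu E[\mathcal C(O)-\mathcal C_0]$. Since $E[\mathcal C(B)-\mathcal C_0]=(1+1/\nu)\sum_tE[Z_t]$, we obtain the following theorem.

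**THEOREM 3.1** *For independent demands, a deterministic lead time and arbitrary time-dependent holding costs and penalties, the weighted dual-balancing policy runs in polynomial time and has a guarantee of $1+\nu$.*

The bound is tight for this policy. Take $L=1$, $T=3$ and an empty system. Let $D_1=0$ and $D_3=1$, and let $D_2$ be 0 or 1 with equal probability. Let $(p_1,p_2,p_3)=(1,1,\nu)$ and $h_1=h_2=0$, and let $h_3\to\infty$.

Ordering only for period 3 costs $1/2$. Policy $B$ instead stocks one unit for period 2, which appears to be free. It then does not know the stock entering period 3, and its cost tends to $(1+\nu)/2$. The better policy runs out on purpose. The next two sections show that it is NP-hard to decide when to do so.

## 4. Simulating Monotone Circuits

### 4.1 The Construction

A *circuit* has nodes $1,\dots,m$, of which an initial segment are inputs. Every other node $g$ is a *max-node* or a *min-node*, with predecessors $i(g),j(g)<g$ that may coincide. Node $m$ is a max-node.

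Real values at the inputs determine a value $z_g$ at every node, and we write $F(z)=z_m$. The function $F$ is non-decreasing. If each input is lowered by at most $s$, then $F$ is lowered by at most $s$. The *source* $a(g)$ of a node is $i(g)$ for a min-node and 0 for every other node.

The construction has integer parameters $b\ge1$, $\theta\in[0,b]$ and $\Gamma\ge1$. Each input $g$ also has an integer *target* $\alpha_g\in[1,b]$ and an integer *price* $\lambda_g\in[1,\Gamma]$. Put

$$L=4m+2,\qquad W=2m^2+1,\qquad \delta=\frac1{2m^2b\,8^m\,\Gamma},\qquad \bar p=\Gamma\delta^{-W}.$$

The penalty is $\bar p$ in odd periods and 1 in even periods. The holding cost is 1 in every period before $2L$.

Node $g$ owns the periods $L+4g-3,\dots,L+4g$. The demands in $(L,2L]$ are independent and are zero except as follows.

| Name | Period | Size | Probability |
|---|---|---|---|
| Test of an input $g$ | $L+4g-3$ | $b(g-1)+\alpha_g$ | $\lambda_g/\bar p$ |
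| Test of $j=j(g)$ by a max- or min-node $g$ | $L+4g-3$ | $b(g-j)$ | $\delta^{W-j^2}$ |
| Test of $i=i(g)$ by a max-node $g$ | $L+4g-1$ | $b(g-i)$ | $\delta^{W-i^2}$ |
| Write of any node $g$ | $L+4g$ | $b(g-a(g))$ | $\delta^{g^2-a(g)^2}$ |
| Clearance | $2L$ | $b(m-1)+\theta$ | $1$ |

Tests fall in expensive periods, while writes and the clearance fall in cheap ones. There are at most $3m$ tests and writes. Each has size at most $bm$ and probability at most $\delta$.

The demands in periods $1,\dots,L$ and the holding cost from period $2L$ onward will be specified later. For the rest of this section we condition on the first $L$ demands. Every order that arrives by period $2L$ is placed by period $L$. So for a deterministic policy, $S_L$ and $X_1,\dots,X_{2L}$ are now fixed numbers. Define the *level* of node $g$ by

$$y_g=X_{L+4g}-S_L-b(g-1).$$

Informally, node $g$ stores the value $z_g$ as an event of probability about $\delta^{g^2}$ on which the cumulative sales reach $S_L+b(g-1)+z_g$. A test forces $y_g$ up to a stored value. The write then stores the minimum of $y_g$ and the value of the source.

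### 4.2 Analysis

The first lemma shows that a policy must either follow the circuit or pay for the deviation.

**LEMMA 4.1** *Consider any deterministic policy, and let $F$ be the output of the circuit on the inputs $\min\{y_g,b\}$.*

*(i) The test of input $g$ has expected cost at least $\lambda_g(\alpha_g-y_g)^+$.*

*(ii) There is a number $V\ge0$ such that the other tests have total expected cost at least $\Gamma V$ and, with probability at least $1/2$, the stock at the end of period $2L$ is at least $F-\theta-V$.*

PROOF. Throughout the periods of node $g$, the cumulative sales are at least $S_L$ and the supply is at most $X_{L+4g}$. This gives (i).

For (ii), put $x_0=b$ and $x_g=\min\{x_{a(g)},y_g\}$. Consider the event that the writes of $g,a(g),a(a(g)),\dots$ are all positive. The exponents telescope, so this event has probability $\delta^{g^2}$. On it, (1) and induction give

$$S_{L+4g}-S_L\ \ge\ \min\{b(a(g)-1)+x_{a(g)}+b(g-a(g)),\ b(g-1)+y_g\}\ =\ b(g-1)+x_g .$$

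Consequently, if node $g$ tests node $i$, then at least $(x_i-y_g)^+$ units are lost in that test with probability at least $\delta^{i^2}\delta^{W-i^2}$. The expected cost of the test is thus at least $\Gamma(x_i-y_g)^+$.

Let $v_g$ be the largest value of $(x_i-y_g)^+$ over the nodes $i$ tested by $g$, with $v_g=0$ for inputs. Let $V=\sum_g v_g$. Since all the $x_i$ are at most $b$, we have

$$x_g\ge\max\{x_{i(g)},x_{j(g)}\}-v_g\ \text{ at max-nodes},\qquad x_g\ge\min\{x_{i(g)},x_{j(g)}\}-v_g\ \text{ at min-nodes}.$$

By induction, $y_m\ge x_m\ge F-V$. Finally, all tests and writes are zero with probability at least $1-3m\delta\ge1/2$. On that event the stock after the clearance is at least $y_m-\theta$. □

The second lemma shows that following the circuit is cheap. Its main point is that the stored values do not interfere with one another.

**LEMMA 4.2** *Let the inputs have values $z_g\in[0,b]$. Put $y_g=z_{j(g)}$ at min-nodes and $y_g=z_g$ at all other nodes. Suppose that $X_t=S_L+b(g-1)+y_g$ in the periods of node $g$, and that nothing arrives afterward. Then these supplies are non-decreasing, and the following hold.*

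*(i) The stock at the end of period $2L$ is always at most $(F(z)-\theta)^+$.*

*(ii) The expected cost in $(L,2L]$, excluding the holding cost of period $2L$, is at most $8bm^2+\sum_{g\ \mathrm{input}}\lambda_g(\alpha_g-z_g)^+$.*

PROOF. The supplies are non-decreasing because all levels lie in $[0,b]$. Part (i) holds because $y_m=z_m$ and the clearance demand is certain.

Put $z_0=b$, so that $z_g=\min\{z_{a(g)},y_g\}$ for every node. Give the write of node $g$ the *weight* $g^2-a(g)^2$, and give every test the weight $m^2+1$. Each of these demands is positive with probability at most $\delta$ raised to its weight. The weight of a sample path at a given time is the total weight of the positive tests and writes so far. There are at most $8^m$ patterns of positive demands, so

$$Pr(\text{weight}\ge w)\le 8^m\delta^w. \tag{3}$$

Define $f$ on $\{0,\dots,m^2\}$ by $f(k^2)=b(k-1)+z_k$, and by $f(w)=bk$ for $k^2<w<(k+1)^2$. Then $f$ is non-decreasing and $f(0)=0$. Also, $f(w)\le bk$ if $w<(k+1)^2$, and $f(w)\ge bk$ if $w>k^2$. We claim that before the clearance,

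$$S_t-S_L\le f(w)\quad\text{whenever the weight at time } t \text{ is } w\le m^2. \tag{4}$$

On such a path only writes have been positive. Suppose that the write of node $g$, with source $a$, raises the weight from $w'$ to $w=w'+g^2-a^2$. By induction and (1), the new value of $S_t-S_L$ is at most

$$\min\{f(w')+b(g-a),\ b(g-1)+y_g\}.$$

We distinguish three cases.

- If $w'>a^2$, then $w>g^2$, and the second term is at most $bg\le f(w)$.
- If $w'=a^2$, then the minimum equals $b(g-1)+\min\{z_a,y_g\}=f(g^2)=f(w)$.
- If $w'<a^2$, let $k'=\lfloor\sqrt{w'}\rfloor<a$ and $k=k'+g-a$. The first term is at most $bk$. Moreover, $w-k^2\ge k'^2+g^2-a^2-k^2=2(g-a)(a-k')>0$, so $bk\le f(w)$.

This proves (4).

Now suppose that node $g$ tests node $i$, in which case $y_g\ge z_i$. If the weight before the test is at most $i^2$, then (4) gives

$$S_{t-1}-S_L+b(g-i)\le b(g-1)+z_i\le X_t-S_L,$$

and no sale is lost. By (3), the expected cost of the test is therefore at most

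$$\bar p\,\delta^{W-i^2}\cdot8^m\delta^{i^2+1}\cdot bm=\Gamma\delta\,8^m bm=\frac1{2m}.$$

A positive test of an input $g$ loses $(\alpha_g-z_g)^+$ units if the weight before it is zero, and at most $bm$ units otherwise. By (3), its expected cost is at most $\lambda_g(\alpha_g-z_g)^++1/(2m)$. There are at most $2m$ tests, so the terms $1/(2m)$ add up to at most 1.

The $m$ writes and the clearance each lose at most $bm$ units, at penalty 1. The stock is at most $bm$ in each of the $4m+1$ periods before the clearance. Since $(5m+2)bm+1\le8bm^2$, part (ii) follows. □

## 5. Hardness of Approximation

We reduce from Vertex Cover, which is NP-complete [13]. We are given a graph on the vertices $1,\dots,n$ with at least one edge, and an integer $k\le n$. Let $\tau$ be the size of its smallest vertex cover. The task is to decide whether $\tau\le k$. Let the integer $\gamma\ge1$ be the guarantee that we wish to exclude.

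The idea is to let the observed demands supply the inputs of the circuit. A policy that passes all the tests is left with costly stock on certain rare histories, and the probability of these histories reveals $\tau$. The first order decides whether the policy accepts this risk.

### 5.1 The Instance

Take a circuit with inputs $1,\dots,2n$ and $m=O(n^2)$ nodes that computes

$$F(z)=\min\Big\{\min_{1\le i\le n}z_{2i-1},\ \min_{\text{edges }\{i,i'\}}\max\{z_{2i},z_{2i'}\}\Big\}.$$

We make the last node a max-node by giving it two equal predecessors. Apply Section 4 with

$$b=4n,\qquad\theta=2n,\qquad\alpha_j=n+\lceil j/2\rceil,\qquad A=9bm^2,$$

$$\lambda_1=32\gamma A,\qquad \varepsilon=\frac{1}{2^{11}\gamma^2b^24^n},\qquad \Gamma=64\gamma\lambda_1b\,\varepsilon^{-(n^2+k)},\qquad\lambda_j=\Gamma\ \ (j\ge2).$$

Let $T=2L$ and $h_T=\Gamma$. The system starts with $2n$ units on hand and nothing on order.

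For $j=1,\dots,2n$, the demand in period $4j$ is $1-\xi_j$, where the $\xi_j\in\{0,1\}$ are independent and $Pr(\xi_j=1)=\varepsilon^j$. All other demands in $[1,L]$ are zero. Note that $L>8n$, because $m>2n$.

Put $R_j=\xi_j+\dots+\xi_{2n}$. No sale is lost in the first $L$ periods, so $S_L=2n-R_1$.

The orders for node $j$ are placed in periods $4j-3,\dots,4j$. For $j>2n$, they can depend on the whole history $\xi$. For an input $j$, they can depend on $\xi_1,\dots,\xi_{j-1}$ only, and

$$y_j=u_j+R_j,\qquad\text{where}\quad u_j=X_{L+4j}-2n-b(j-1)+\sum_{i<j}\xi_i. \tag{5}$$

Thus the policy chooses $u_j$ as a function of $\xi_1,\dots,\xi_{j-1}$, and the later demands add $R_j$ to it.

Define $|\xi|=\sum_j j\xi_j=\sum_jR_j$. Since $\sum_j\varepsilon^j\le1/2$, each history $\xi$ has probability between $\varepsilon^{|\xi|}/2$ and $\varepsilon^{|\xi|}$. Call $\xi$ *critical* if the inputs $z_j=\alpha_j+R_j$ give $F(z)>\theta$. These inputs are integers in $[0,b]$, so a critical history has $F(z)\ge\theta+1$.

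### 5.2 Analysis

**LEMMA 5.1** *The smallest value of $|\xi|$ over the critical histories is $n^2+\tau$.*

PROOF. A history is critical exactly when $R_{2i-1}\ge n-i+1$ for all $i$ and the set $C=\{i:R_{2i}\ge n-i+1\}$ is a vertex cover. In that case we also have $R_{2i}\ge R_{2i+1}\ge n-i$ for all $i$, where $R_{2n+1}=0$. Hence

$$|\xi|\ge\sum_{i=1}^n(2n-2i+1)+|C|=n^2+|C|.$$

Conversely, given a vertex cover $C$, set $\xi_{2i}=1$ for $i\in C$ and $\xi_{2i-1}=1$ for $i\notin C$, and set the other entries to zero. This history is critical and has $|\xi|=n^2+|C|$. □

**LEMMA 5.2** *We have $OPT\le2\lambda_1b$. If $\tau>k$, then $OPT\le2A$.*

PROOF. Choose constants $u_j\in[0,2n]$, and use the supplies of Lemma 4.2 with the inputs $z_j=u_j+R_j\in[0,b]$. By (5), these supplies depend only on the information available when they are ordered. Also, $X_{L+1}=2n+u_1\ge X_L$. So they define a feasible policy. Its cost in the first $L$ periods is at most $2nL\le bm^2$.

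First take $u_1=0$ and $u_j=\alpha_j$ for $j\ge2$. Then $F(z)\le z_1=R_1\le\theta$, so no stock remains at the end. By Lemma 4.2, the expected cost is at most $A+\lambda_1b\le2\lambda_1b$.

Next take $u_j=\alpha_j$ for all $j$. Then stock remains only on critical histories, and it is at most $b$. There are $4^n$ histories. If $\tau>k$, Lemmas 4.2 and 5.1 bound the expected cost by

$$A+\Gamma b\,4^n\varepsilon^{n^2+k+1}=2A.\qquad\square$$

**LEMMA 5.3** *Let $q$ be the first order of a deterministic policy.*

*(i) If $q<\alpha_1-1/2$, the expected cost of the policy is at least $8\gamma A$.*

*(ii) If $q\ge\alpha_1-1/2$ and $\tau\le k$, its expected cost is at least $8\gamma\lambda_1b$.*

PROOF. (i) With probability at least $1/2$ we have $\xi=0$, and then the stock in period $L+1$ is $q$. The test of input 1 therefore has expected cost at least $\lambda_1/4=8\gamma A$.

(ii) By Lemma 5.1, there is a critical history $\xi^*$ with probability $\pi\ge\varepsilon^{n^2+k}/2$. Evaluate $u_j$ and $R_j$ on $\xi^*$. Put $s_j=(\alpha_j-u_j)^+$ and $s=\sum_{j\ge2}s_j$. Since $u_1\ge q$, we have $s_1\le1/2$.

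For $j\ge2$, consider the history that agrees with $\xi^*$ before index $j$ and is zero from $j$ on. Its probability is at least $\pi$. By (5), on this history the level $y_j$ equals the value of $u_j$ on $\xi^*$. By Lemma 4.1(i), the tests of the inputs $j\ge2$ thus have total expected cost at least $\pi\Gamma s$.

On $\xi^*$ itself we have $\min\{y_j,b\}\ge\alpha_j+R_j-s_j$. So the output of the circuit in Lemma 4.1 is at least $\theta+1/2-s$. By Lemma 4.1(ii), for some $V\ge0$ the remaining tests have expected cost at least $\pi\Gamma V$. The final stock has expected cost at least $\tfrac12\pi\Gamma(1/2-s-V)^+$.

These three costs are incurred in different periods, so they add. The total is at least

$$\frac{\pi\Gamma}{2}\Big(s+V+\big(\tfrac12-s-V\big)^+\Big)\ \ge\ \frac{\pi\Gamma}{4}\ \ge\ \frac{\Gamma\varepsilon^{n^2+k}}8\ =\ 8\gamma\lambda_1b.\qquad\square$$

**THEOREM 5.1** *Fix $\eta\in(0,1)$. Unless P = NP, no polynomial-time policy for the lost-sales model, with the lead time part of the input, has a guarantee of $2^{N^{1-\eta}}$ or of $2^{(\log\nu)^{1-\eta}}$. This remains true for instances in which:*

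- *the demands are independent and each takes at most two values;*
- *the penalties alternate between two values;*
- *the holding cost is 1 in every period but the last; and*
- *$T=2L$.*

*It is also NP-hard to approximate $OPT$ within these factors.*

PROOF. Let $\gamma=2^{n^c}$, where $c$ is a positive integer with $(c+8)(1-\eta)<c$. Then

$$\log(1/\varepsilon)=O(n^c),\qquad \log\Gamma=O(n^{c+2}),\qquad \log(1/\delta)=O(n^{c+2}),\qquad \log\bar p=O(n^{c+6}).$$

There are $O(n^2)$ periods, and $M\le bm=O(n^3)$. So the instance can be built in polynomial time and has length $N=O(n^{c+8})$. Since $\log\nu=\log\bar p\le N$, both factors in the theorem are at most $\gamma$ for large $n$.

Now apply Lemmas 5.2 and 5.3. If $\tau>k$, a first order $q<\alpha_1-1/2$ leads to an expected cost of at least $8\gamma A\ge4\gamma\cdot OPT$. If $\tau\le k$, a first order $q\ge\alpha_1-1/2$ leads to an expected cost of at least $8\gamma\lambda_1b\ge4\gamma\cdot OPT$.

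A policy with guarantee $\gamma$ must therefore have $q<\alpha_1-1/2$ exactly when $\tau\le k$. So its first order decides Vertex Cover. Finally, $OPT\le2A$ if $\tau>k$, whereas $OPT\ge8\gamma A$ if $\tau\le k$. This proves the last statement. □

A randomized policy with guarantee $\gamma$ places a first order on the wrong side of $\alpha_1-1/2$ with probability at most $1/4$. The theorem thus extends to randomized policies unless NP ⊆ BPP. It also holds when orders must be integral, because the policies in Lemma 5.2 order integer amounts.

Dropping the common cost $\mathcal C_0$, as is done in [14], does not affect the result either. The clearance always exhausts the initial stock, so Lemma 5.3 counts no part of $\mathcal C_0$.

## 6. Extensions

### 6.1 Constant Holding Costs

Suppose that $h_t=h$ for all $t$. An exponential lower bound is then impossible. For $t>L$, let $Q_t$ minimize $E[h(Q_t-D_t)^++p_t(D_t-Q_t)^+]$. Every policy pays at least this minimum in period $t$, because its stock is independent of $D_t$.

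Under this newsvendor rule, $\ell_t\le(D_t-Q_t)^+$, and the end-of-period stock grows by at most $(Q_t-D_t)^+$. Each such increase, like the stock at the end of period $L$, is paid for in at most $T$ periods. Hence the rule has a guarantee of $T$.

A constant guarantee is still out of reach. In the *Minimum Monotone Satisfying Assignment* problem (MMSA) [1], we are given a circuit of AND and OR gates. We must satisfy it by setting as few inputs as possible to true. Dinur and Safra [4] proved that, for every fixed $\eta>0$, this problem is NP-hard to approximate within $2^{(\log s)^{1-\eta}}$ on circuits of size $s$.

**LEMMA 6.1** *An MMSA instance with $s$ nodes of fan-in at most two can be transformed in polynomial time into a lost-sales instance with $h_t\equiv1$ and $T=O(s^3)$. A polynomial-time policy with guarantee $\gamma$ on that instance yields a $2\gamma$-approximate solution of the MMSA instance in polynomial time.*

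PROOF. Let $\mu\ge1$ be the optimal value of the MMSA instance. Replace AND by max and OR by min, and append a max-node that copies the output, so that $m=s+1$. For every $\sigma$, we have $F(z)\le\sigma$ exactly when the set of inputs with $z_g\le\sigma$ satisfies the original circuit.

Apply Section 4 with $b=1$, $\theta=0$, $\alpha_g=1$, $\lambda_g=\Lambda=8m^2$ and $\Gamma=m\Lambda$. The system starts empty, and the first $L$ demands are zero. After period $2L$, add $2\Gamma$ periods without demand. All holding costs are 1.

Set $z_g=0$ on an optimal set of inputs and $z_g=1$ on the others. Then $F(z)=0$, and Lemma 4.2 gives $OPT\le8m^2+\Lambda\mu\le2\Lambda\mu$.

Conversely, running a policy for the first $L$ periods reveals its levels $y_g$. Let $F$ and $V$ be as in Lemma 4.1, and let $C_\sigma$ be the set of inputs with $y_g\le\sigma$. Each unit left after the clearance costs at least $2\Gamma$. The expected cost of the policy is therefore at least

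$$\Lambda\sum_{g\ \mathrm{input}}(1-y_g)^++\Gamma V+\Gamma(F-V)^+\ \ge\ \Lambda\int_0^1\big(|C_\sigma|+m\,\mathbb 1(F>\sigma)\big)\,d\sigma .$$

If the policy has guarantee $\gamma$, the integrand is at most $2\gamma\mu$ for some $\sigma\in(0,1)$. If $F\le\sigma$, then $C_\sigma$ satisfies the circuit. Otherwise $m\le2\gamma\mu$, and the set of all inputs is small enough. There are at most $m+1$ candidate sets, so we can try them all. □

Since $2\cdot2^{(\log T)^{1-\eta}}\le2^{(\log s)^{1-\eta/2}}$ for large $s$, we obtain the following theorem.

**THEOREM 6.1** *Consider the lost-sales model with independent demands, a constant holding cost and a lead time that is part of the input. A guarantee of $T$ can be achieved in polynomial time. Unless P = NP, a guarantee of $2^{(\log T)^{1-\eta}}$ cannot, for any fixed $\eta\in(0,1)$. This holds even if each demand takes at most two values and the penalties alternate between two values.*

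### 6.2 Stochastic Lead Times

Theorem 3.1 assumes a deterministic lead time. Section 5.3 of [14] states that the dual-balancing policy keeps its guarantee of 2 under stochastic lead times that do not cross. There, each order is charged with the sales lost from its arrival until the arrival of the next order. That statement is incorrect, even for stationary costs and deterministic demand, so we do not build on it.

Let $h=1$, let the penalty be an integer $p\ge3$, and let $T=p^4+3$. The system starts empty, and the only demand is one unit in period 3. The first order, of size $q_1$, arrives in period 2. The second order, of size $q_2$, arrives in period 3, except that with probability $p^{-2}$ it arrives in period 4. All later orders have lead time 2. Orders never cross, and ordering one unit in period 1 costs 1.

The dual-balancing policy balances the holding cost $q_1$ against $p^{-2}\cdot p(1-q_1)$, so $q_1\le1/p$. The expected marginal holding cost of its second order is at least $p^{-2}(T-3)q_2=p^2q_2$. This is balanced against a lost-sales cost of at most $p$, so $q_2\le1/p$. The policy therefore pays at least $p-2$, and its ratio to the optimum is unbounded.

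The step that fails is the analogue of Lemma 3.3. A random lead time affects both the event $\mathcal A_t$ and the marginal costs, which destroys the independence used in that proof.

### 6.3 Scope of the Lower Bounds

Our reductions use long lead times, non-identical demands, very rare events, and a penalty that rises and falls many times. They also rely on the obligation to serve demand, which is what makes a write store the level forced by the preceding test. They do not apply to identically distributed demands, to a season with a single price peak, or to a seller who may turn customers away. Whether a constant guarantee is possible in these cases, with no bound on $\nu$, is not settled by our results.

## References

[1] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66:171–191, 2001.

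[2] X. Chao, X. Gong, C. Shi, and H. Zhang. Approximation algorithms for perishable inventory systems. *Operations Research*, 63:585–601, 2015.

[3] W. Chen, M. Dawande, and G. Janakiraman. Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application. *Operations Research*, 62:81–103, 2014.

[4] I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254, 2004.

[5] D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, and M. S. Squillante. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Mathematics of Operations Research*, 41:898–913, 2016.

[6] R. Guillaume, A. Kasperski, S. Wrobel, and P. Zielinski. Single-item lot sizing problem under budgeted lead-time uncertainty. arXiv:2606.16423, 2026.

[7] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34:674–685, 2009.

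[8] N. Halman, J. B. Orlin, and D. Simchi-Levi. Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research*, 60:429–446, 2012.

[9] M. Hu. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576, 2026.

[10] W. T. Huh, G. Janakiraman, J. A. Muckstadt, and P. Rusmevichientong. Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Science*, 55:404–420, 2009.

[11] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[12] S. Karlin and H. Scarf. Inventory models of the Arrow–Harris–Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*, pages 155–178. Stanford University Press, 1958.

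[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[14] R. Levi, G. Janakiraman, and M. Nagarajan. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Mathematics of Operations Research*, 33:351–374, 2008.

[15] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 32:284–302, 2007.

[16] T. E. Morton. Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Review*, 11:572–596, 1969.

[17] L. Xin and D. A. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 64:1556–1565, 2016.

[18] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56:937–944, 2008.
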